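\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\title{Heterogeneous Samples and the Location\\ and Number of Stable Miscoordinated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Agents who best respond to random samples of different sizes can settle in a state of miscoordination. Arigapudi, Heller, and Schreiber give a sufficient condition for one such stable state to exist. We determine where these states can lie and how many there can be when one population plays a symmetric two-action coordination game and ties favor a fixed action. Measure the state by the share playing the (weakly) risk-dominant action, and let $q\le 1/2$ be this share in the mixed Nash equilibrium. A set is the set of asymptotically stable interior states for some finitely supported distribution of sample sizes if and only if it is a finite subset of $(0,q)$. If ties favor the risk-dominant action and no sample size exceeds $n$, the largest possible number of these states is $\lfloor(\lceil nq\rceil-1)/2\rfloor$. We extend the construction to two populations and to pure coordination games with many actions. In the latter games, with one population and ties broken by priority, a common sample size above one makes every mixed stationary state unstable.
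\end{abstract}

\section{Introduction}

A coordination game has strict equilibria, in which the players match their actions, and a mixed equilibrium, in which they often fail to. Standard learning dynamics lead away from mixed behavior. \citet{AHS}, henceforth AHS, discovered an exception. Suppose that agents best respond to random samples of other agents' actions. If the samples are small, then giving much larger samples to a suitable share of the agents creates an asymptotically stable interior state (their Theorem~2).

That theorem produces one stable state under a sufficient condition. It does not say which states can be stable, whether several can be stable together, or how large the large samples must be. This paper answers these questions exactly in the symmetric model of AHS.

\paragraph{Highlights of the Model}
A single population plays a symmetric game in which coordinating on $a$ pays $u\ge1$, coordinating on $b$ pays $1$, and miscoordinating pays $0$. The state $p$ is the share playing $a$, and the mixed Nash equilibrium is $q=1/(1+u)$. Each entering agent draws a sample size from a finitely supported distribution, observes that many actions, and best responds to them. Ties favor a fixed action. The numerical bounds in this introduction are for ties that favor $a$.

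\paragraph{Main Results}
Theorem~\ref{thm:where} shows that every stable interior state lies in $(0,q)$, and that there is no further restriction. Take any distribution that satisfies the hypothesis of AHS's Theorem~2, and any finite subset of $(0,q)$. By enlarging the samples of some of the agents, we can make this set \emph{exactly} the set of stable interior states. We can also prescribe the basins of attraction.

Theorem~\ref{thm:count} gives the exact sample size that multiplicity requires. With sample sizes at most $n$, it is possible to have $N\ge1$ stable interior states if and only if
\[
n>2N(u+1).
\]
In particular, the large samples in AHS's theorem need only exceed $2(u+1)$, and no smaller ones work.

Theorem~\ref{thm:which} replaces the hypothesis of AHS's theorem with a necessary and sufficient condition. It also shows that stable miscoordination requires some agents with a sample size between $2$ and $2(u+1)$. So heterogeneity is effective only if it straddles $2(u+1)$.

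The constructions rest on an identity. Consider an agent who samples sequentially and stops, at certain permitted times, if her next observation would decide her action. Below $q$ she stops with probability one. The law of her stopping time yields an infinite mixture of sample sizes under which every state below $q$ is stationary. Small changes to this mixture can then put stable states wherever we wish in $(0,q)$.

\paragraph{Extensions and Insights}
Theorem~\ref{thm:two} carries the construction over to two populations. If both prefer the same equilibrium, it applies to all the distributions covered by AHS's Theorem~2$'$. In the remaining games it applies when one population has sample size one. Theorem~\ref{thm:many} treats one population playing a pure coordination game with any number of actions, with ties broken by priority. There, a common sample size above one makes every mixed stationary state unstable, while heterogeneous sample sizes can stabilize arbitrarily many.

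\paragraph{Structure}
Section~\ref{sec:sym} contains the main results, and Section~\ref{sec:gen} the extensions. Section~\ref{sec:disc} discusses their scope, Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{app}.

\section{Symmetric Coordination Games}\label{sec:sym}

\subsection{Baseline Model}

Two players each choose $a$ or $b$. Both get $u>0$ if both choose $a$, both get $1$ if both choose $b$, and both get $0$ otherwise. Ties between best responses are always resolved in favor of the same action. By relabeling the actions and rescaling the payoffs, we may assume that
\begin{equation}\label{eq:norm}
u>1,\qquad\text{or}\qquad u=1\text{ and ties favor }a.
\end{equation}
Write $q=1/(1+u)\le 1/2$. An agent with sample size $k$ plays $a$ iff her sample contains at least $m(k)$ copies of $a$. Here $m(k)=\lceil kq\rceil$ if ties favor $a$, and $m(k)=\lfloor kq\rfloor+1$ if they favor $b$. In both cases,
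\begin{equation}\label{eq:m}
kq\le m(k)\le kq+1,\qquad 2m(k)\le k+1,\qquad m(k+1)-m(k)\in\{0,1\}.
\end{equation}
In particular, $m(1)=m(2)=1$.

\subsection{Evolutionary Dynamics}

Let $\theta$ be a finitely supported distribution on the positive integers, and let $\delta_k$ denote the point mass at $k$. The share $p\in[0,1]$ of agents playing $a$ follows the \emph{sampling dynamics}
\[
\dot p=w_\theta(p)-p,\qquad w_\theta=\sum_k\theta(k)w_k,\qquad w_k(p)=\Pr\big(\mathrm{Bin}(k,p)\ge m(k)\big).
\]
We will often use the standard formula
\begin{equation}\label{eq:der}
w_k'(p)=k\Pr\big(\mathrm{Bin}(k-1,p)=m(k)-1\big)=k\binom{k-1}{m(k)-1}p^{m(k)-1}(1-p)^{k-m(k)}.
\end{equation}

Throughout, \emph{stable} means asymptotically stable, and \emph{unstable} means not Lyapunov stable. If $\theta=\delta_1$, then all states are stationary and none is stable. Otherwise $w_\theta'(1)=\theta(1)<1$. So $w_\theta(p)-p$ is a nonzero polynomial, and it is positive just below $1$. An interior state is stable iff this polynomial changes sign there from positive to negative.

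\begin{defn}
A distribution $\theta_0\ne\delta_1$ is a \emph{small-sample distribution} if $m(k)=1$ for all $k$ in its support. An \emph{enlargement} of $\theta_0$ is a distribution $(1-\alpha)\theta_0+\alpha\nu$, where $\alpha\in(0,1)$ and $\nu$ is a finitely supported distribution on $\{k:m(k)\ge2\}$.
\end{defn}

The hypothesis of AHS's Theorem~2 is $1<\max(\operatorname{supp}\theta_0)<u+1$, and it implies that $\theta_0$ is a small-sample distribution. Every game has such a distribution, namely $\delta_2$. An enlargement gives larger samples to a share $\alpha$ of the agents.

\subsection{Preliminary Analysis and Examples}

Our starting point is that the effects of small and large samples can cancel exactly on a whole interval.

\begin{prop}\label{prop:neutral}
Let $\theta_0$ be a small-sample distribution, and let $\mathcal K$ be a set of sample sizes with $\{m(k):k\in\mathcal K\}=\{2,3,\dots\}$. There are positive numbers $c_0$ and $(c_k)_{k\in\mathcal K}$, whose sum is less than $1$, such that
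\begin{equation}\label{eq:neutral}
c_0w_{\theta_0}(p)+\sum_{k\in\mathcal K}c_kw_k(p)=p\qquad\text{for all }p\in[0,q].
\end{equation}
For each $s\ge1$, if the sum is restricted to $m(k)\le s$, then the left side is $p+O(p^{s+1})$ as $p\to0$.
\end{prop}

The proof is in Appendix~\ref{app:neutral}. To interpret \eqref{eq:neutral}, give the leftover mass to agents who know the true state. They play $b$ below $q$, so every state in $[0,q)$ is stationary.

\begin{example}
Let $u$ be an integer and let ties favor $a$. Then
\[
\sum_{k\in\{u+1,\,2(u+1),\dots\}}\frac{u}{k(k-1)}\,w_k(p)=p\qquad\text{for all }p\in[0,q].
\]
Appendix~\ref{app:neutral} derives these weights. For $u=1$, they are $\frac12,\frac1{12},\frac1{30},\dots$ on the sizes $2,4,6,\dots$, and they sum to $\ln2$.
\end{example}

\subsection{Heterogeneity and the Location of Stable Miscoordination}

Our first main result describes all possible sets of stable interior states.

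\begin{thm}\label{thm:where}\leavevmode
\begin{enumerate}
\item For every $\theta$, all stable interior states lie in $(0,q)$.
\item Let $\theta_0$ be a small-sample distribution and let $Z\subset(0,q)$ be finite. There is an enlargement $\theta$ of $\theta_0$ such that
\[
\operatorname{sign}\big(w_\theta(p)-p\big)=\operatorname{sign}\prod_{z\in Z}(p-z)\qquad\text{for all }p\in(0,1),
\]
and $w_\theta'(z)\ne1$ for all $z\in Z$.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof]
On $[q,1)$, the ratio $(1-w_k(p))/(1-p)$ is decreasing for every $k\ge2$. This gives Part~1. For Part~2, apply Proposition~\ref{prop:neutral} with all sample sizes present. Since all the weights are positive, finitely many of them can be moved in either direction. Such moves approximate any sufficiently small smooth perturbation of $w(p)/p$ on $[0,q]$. We choose a perturbation that vanishes exactly on $Z$, truncate the support, and correct the truncation error on $Z$. See Appendix~\ref{app:where} for the full proof.
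\end{proof}

Given $0<s_1<t_1<\dots<s_N<t_N<q$, let $Z$ consist of these $2N$ points. Then the stable interior states are $s_1,\dots,s_N$, and $w_\theta'(s_i)<1$. The basin of $s_i$ is $(t_{i-1},t_i)$, where $t_0=0$. Together with Part~1, this yields:

\begin{cor}\label{cor:sets}
A set $S\subset(0,1)$ is the set of stable interior states for some $\theta$ iff $S$ is a finite subset of $(0,q)$. Each such $S$ can be obtained by enlarging any given small-sample distribution.
\end{cor}

The probability of miscoordination in state $p$ is $2p(1-p)$. Its possible values in stable interior states are therefore exactly the positive numbers below its value in the mixed Nash equilibrium.

\subsection{Sample Sizes and the Number of Stable States}

Our second main result fixes the largest sample size and counts the states.

\begin{thm}\label{thm:count}
Fix $n\ge2$.
\begin{enumerate}
\item If $\theta\ne\delta_1$ is supported on $\{1,\dots,n\}$, then there are at most $m(n)-1$ interior stationary states, counted with multiplicity. At most $\lfloor(m(n)-1)/2\rfloor$ interior states are stable.
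\item If $m(n)\ge2$, then every small-sample distribution has an enlargement with largest sample size $n$ that attains both bounds.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof]
Write $w_\theta(p)-p$ in the Bernstein basis of degree $n$. An inequality for hypergeometric probabilities shows that the coefficients change sign at most once from index $m(n)-1$ onward. Descartes' rule of signs then gives Part~1. For Part~2, Proposition~\ref{prop:neutral} provides a distribution for which $w_\theta(p)-p$ has a zero of order $m(n)$ at the origin. We split $m(n)-1$ positive zeros off from it. See Appendix~\ref{app:count} for the full proof.
\end{proof}

\begin{cor}\label{cor:count}\leavevmode
\begin{enumerate}
\item Let $N\ge1$. Some distribution on $\{1,\dots,n\}$ has at least $N$ stable interior states iff $m(n)\ge2N+1$. If ties favor $a$, this condition is $n>2N(u+1)$.
\item Let $\theta_0$ be a small-sample distribution and let $K$ be a sample size. There is $\alpha\in(0,1)$ for which $(1-\alpha)\theta_0+\alpha\delta_K$ has a stable interior state iff $m(K)\ge3$.
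\end{enumerate}
\end{cor}

For instance, let $u=1.2$. The smallest values of $n$ that allow one, two, and three stable interior states are $5$, $9$, and $14$.

\subsection{A Necessary and Sufficient Condition}

The next result concerns arbitrary initial distributions. Statement (a) below is the conclusion of AHS's Theorem~2, in the form in which they prove it.

\begin{thm}\label{thm:which}\leavevmode
\begin{enumerate}
\item If $\theta$ has a stable interior state, then its support contains some $k\ge2$ with $m(k)\le2$ and some $K$ with $m(K)\ge3$. If ties favor $a$, this says that $2\le k\le2(u+1)<K$.
\item For any finitely supported $\theta_0$, the following are equivalent.
\begin{enumerate}
\item There is $\alpha\in(0,1)$ such that $(1-\alpha)\theta_0+\alpha\delta_K$ has a stable interior state for all sufficiently large $K$.
\item There is $p\in(0,q)$ with $w_{\theta_0}(p)>\max\{p,\;p\,w_{\theta_0}'(p)\}$.
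\end{enumerate}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:which}. Condition (b) says that somewhere below $q$, action $a$ is spreading and its adoption has elasticity less than one. The condition can hold outside the range covered by AHS, and the bound $k\le2(u+1)$ can be attained.

\begin{example}
Let $u=3$, let ties favor $a$, and let $\theta_0=\delta_8$. At $p=q=1/4$, we have $w_8(p)=41479/4^8$ and $pw_8'(p)=40824/4^8$. By continuity, (b) holds slightly below $q$.
\end{example}

\subsection{Comparison with Arigapudi, Heller, and Schreiber}

Under the hypothesis of their Theorem~2, AHS obtain a stable interior state by introducing one sufficiently large sample size. Corollary~\ref{cor:count} identifies exactly which sizes will do. Theorem~\ref{thm:where} keeps their hypothesis, allows several larger sizes, and obtains every set of stable interior states that the model permits. Theorem~\ref{thm:which} gives the exact hypothesis for their conclusion. Its first part also extends their finding that a homogeneous population has no stable interior state (their Theorem~1). The same is true of every mixture of sizes with $m(k)\le2$, and of every mixture of sizes with $m(k)\ge3$.

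\section{General Coordination Games}\label{sec:gen}

\subsection{Two Populations}

Let population $i\in\{1,2\}$ receive $u_i>0$ from coordinating on $a$, and put $q_i=1/(1+u_i)$. Its members sample population $j\ne i$. The dynamics are $\dot p_i=w^i(p_j)-p_i$, where $w^i$ is defined as before from $u_i$ and a distribution $\theta^i$. We label the actions so that population~1 satisfies \eqref{eq:norm}.

\begin{thm}\label{thm:two}\leavevmode
\begin{enumerate}
\item Suppose that population~2 also satisfies \eqref{eq:norm}. Fix a small-sample distribution for each population and a finite set $S\subset(0,\min\{q_1,q_2\})$. There are enlargements of the two distributions under which the set of stable interior states is $\{(s,s):s\in S\}$.
\item Let $u_2>0$ be arbitrary and let $\theta^2=\delta_1$. For any finite $S\subset(0,q_1)$, the same set of stable interior states is obtained from a suitable enlargement of any small-sample distribution of population~1.
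\end{enumerate}
\end{thm}

Part~1 strengthens AHS's Theorem~2$'$. Part~2 shows that every two-action coordination game admits arbitrarily many stable interior states. The proof is in Appendix~\ref{app:two}.

\subsection{More Than Two Actions}

We return to one population, now playing a \emph{pure coordination game} with $M\ge2$ actions. Coordinating on action $i$ pays $u^i>0$, and all other outcomes pay $0$. An agent whose sample contains $X_i$ copies of each action $i$ chooses an action that maximizes $u^iX_i$. Ties are broken by a fixed priority order. The dynamics on the simplex are $\dot p_i=W_i(p)-p_i$, where $W_i(p)$ is the probability that an entering agent chooses $i$.

\begin{thm}\label{thm:many}\leavevmode
\begin{enumerate}
\item If $\theta=\delta_k$ with $k\ge2$, then every stationary state that uses at least two actions is unstable.
\item Let $a$ have the highest priority among the actions with the highest payoff, and let $b$ be any other action. For every finite $S\subset(0,u^b/(u^a+u^b))$, there is $\theta$ under which the stable states with support $\{a,b\}$ are exactly those with $p_a\in S$.
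\end{enumerate}
\end{thm}

\begin{proof}[Sketch of proof]
For Part~1, a counting argument bounds from below the number of times an action must be observed in order to be chosen. Adding these bounds shows that the linearized dynamics have positive trace. For Part~2, we use Theorem~\ref{thm:where} on the edge between $a$ and $b$, and check that no third action can invade. See Appendix~\ref{app:many} for the full proof.
\end{proof}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:where} shows how much an observer can infer from the symmetric game alone. In a stable interior state, the risk-dominant action must be played less often than in the mixed equilibrium, and nothing more can be said about its share. A bound on sample sizes adds the restriction in Theorem~\ref{thm:count}.

The stable states we construct have eigenvalues with negative real parts, so they survive small changes in the weights $\theta(k)$. However, the constructions start from a neutral mixture. We make no claim that multiplicity is common or that convergence is fast.

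The exact characterizations concern one population and two actions. For two populations we give constructions, but we do not determine all possible stable sets or their maximal size. We also leave open whether Part~1 of Theorem~\ref{thm:many} holds for two populations.

\section{Related Literature}\label{sec:lit}

\paragraph{Sampling Dynamics}
The model goes back to \citet{San} and \citet{OR}. \citet{OST} give conditions on random sample sizes for almost global convergence to a pure equilibrium. The closest work is AHS, and the idea of balancing small samples against large ones is theirs. Their analysis of homogeneous populations builds on \citet{Gre} and is developed further in \citet{AHS2}. For games with many actions, their online appendix shows in a two-population model that homogeneous samples make the Pareto-efficient pure equilibria stable. It does not rule out stable mixed states. \citet{Osa} studies sampling combined with logit choice.

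\paragraph{Threshold Models}
Mixtures of binomial tails also govern mean-field contagion on random networks \citep{LP}. \citet{RCF} exhibit such a mixture with at least five fixed points, using two groups with very different fractional thresholds. \citet{Jan} uses specially chosen degree distributions to produce multiple phase transitions for cores of random graphs, where the threshold is an absolute number. In our model all agents have the same fractional threshold $q$, and only their sample sizes differ.

\paragraph{Methods}
The observation that the conditional probability of a path in a sequential binomial experiment does not depend on $p$ is classical \citep{GMS}. The use of sign changes of Bernstein coefficients to count rest points in evolutionary games follows \citet{PLN}. What we add to these tools is the stopping rule behind Proposition~\ref{prop:neutral} and the inequality in Lemma~\ref{lem:hyp}.

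\section{Conclusion}\label{sec:conc}

In the symmetric two-action model, heterogeneous samples can stabilize any finite set of interior states below the mixed equilibrium, and no other interior states. With ties favoring the risk-dominant action, $N$ stable interior states are possible exactly when sample sizes above $2N(u+1)$ are available. Under sampling dynamics, a single coordination game can thus have many different long-run levels of miscoordination.

\appendix
\section{Appendix: Formal Proofs}\label{app}

Write $\varphi_k(p)=w_k(p)/p$ and $\varphi_\theta(p)=w_\theta(p)/p$. These are polynomials that equal $1$ at $p=1$. They satisfy
\begin{equation}\label{eq:avg}
\varphi_k(p)=\int_0^1w_k'(tp)\,dt.
\end{equation}
On $(0,1)$, the sign of $\dot p$ is the sign of $\varphi_\theta(p)-1$.

\subsection{General Results for Binomial and Hypergeometric Distributions}

\begin{lem}\label{lem:bin}\leavevmode
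\begin{enumerate}
\item If $k\ge2$ and $p\in[q,1)$, then $(1-p)w_k'(p)>1-w_k(p)$.
\item If $m=m(k)\ge3$ and $p\in(0,q]$, then the elasticity $pw_k'(p)/w_k(p)$ is greater than $1$ and at least $m/(1+2\sqrt m)$.
\item For each $q'\in(0,q)$, we have $\varphi_k\to0$ in $C^1[0,q']$ as $k\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X\sim\mathrm{Bin}(k,p)$ and $m=m(k)$.

\emph{Part 1.} Put $i=m-1$. By \eqref{eq:der}, $(1-p)w_k'(p)=(k-i)\Pr(X=i)$. Since $i\le kq<(k+1)p$, the probabilities $\Pr(X=x)$ strictly increase for $0\le x\le i$. Hence
\[
1-w_k(p)=\Pr(X\le i)\le(i+1)\Pr(X=i),
\]
with strict inequality if $i\ge1$. By \eqref{eq:m}, $i+1\le k-i$, and this inequality is strict if $i=0$.

\emph{Part 2.} By \eqref{eq:der}, $pw_k'(p)=m\Pr(X=m)$. Since $p\le m/k$, for $m\le x<k$ we have
\[
\frac{\Pr(X=x+1)}{\Pr(X=x)}=\frac{(k-x)p}{(x+1)(1-p)}\le\frac m{x+1}.
\]
So the elasticity is at least $m/R$, where $R=\sum_{s\ge0}\pi_s$ and $\pi_s=\prod_{t=1}^s\frac m{m+t}$. The identity $s\pi_s=m(\pi_{s-1}-\pi_s)$ gives $\sum_{s\ge1}s\pi_s=m$. Splitting $R$ at $s=\sqrt m$ gives $R\le1+2\sqrt m$. Moreover, each $\pi_s$ is nondecreasing in $m$. Using the values of $\pi_2,\pi_3,\pi_4$ at $m=3$, we get
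\[
R=m+1-\sum_{s\ge2}(s-1)\pi_s\le m+1-\Big(\frac9{20}+\frac{18}{40}+\frac{81}{280}\Big)<m.
\]

\emph{Part 3.} Differentiating \eqref{eq:der} gives
\[
w_k''(p)=k(k-1)\big[\Pr(\mathrm{Bin}(k-2,p)=m-2)-\Pr(\mathrm{Bin}(k-2,p)=m-1)\big].
\]
Since $m\ge kq$, Hoeffding's inequality shows that $w_k'$ and $w_k''$ tend to $0$ uniformly on $[0,q']$. Now use \eqref{eq:avg}.
\end{proof}

\begin{lem}\label{lem:hyp}
Let $1\le k\le n$ and $m(n)-1\le j\le n$. Arrange $j$ copies of $a$ and $n-j$ copies of $b$ in uniformly random order, and let $H$ be the number of $a$'s in the first $k$ positions. With $i=m(k)-1$,
\[
\Pr(H\le i)\le(k-i)\Pr(H=i).
\]
\end{lem}

\begin{proof}
Put $l=k-i$, $r=n-k$, and $d=j-i$. Then $d\ge m(n)-m(k)\ge0$. If $d>r$, then $H>i$ surely and there is nothing to prove. The case $i=0$ is also immediate. So assume that $d\le r$ and $i\ge1$. By \eqref{eq:m}, we have $l\ge i+1$, $i\le kq$, and $d+1\ge rq$. The last two inequalities can be written as
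\begin{equation}\label{eq:ld}
ui\le l,\qquad r-d\le u(d+1)+1.
\end{equation}
For $1\le s\le i$, we have $\Pr(H=i-s)/\Pr(H=i)=A_sB_s$, where
\[
A_s=\prod_{t=0}^{s-1}\frac{i-t}{l+1+t},\qquad B_s=\prod_{t=0}^{s-1}\frac{\max\{r-d-t,0\}}{d+1+t}.
\]
By \eqref{eq:ld} and $u\ge1$, we have $B_1\le u+1$ and
\[
B_2\le\frac{u(d+1)+1}{d+1}\cdot\frac{u(d+1)}{d+2}\le u^2.
\]
Every later factor in $B_s$ is at most $u$, so $B_s\le u^s$ for $s\ge2$. It follows that
\[
A_1B_1\le\frac{l+i}{l+1}=1+\frac{i-1}{l+1}\le2-\frac1i,\qquad
A_sB_s\le\prod_{t=0}^{s-1}\Big(1-\frac ti\Big)\quad(2\le s\le i).
\]
The last product is at most $1$, and it is at most $1/i$ when $s=i$. For $i\ge2$, we conclude that
\[
\frac{\Pr(H\le i)}{\Pr(H=i)}\le1+\Big(2-\frac1i\Big)+(i-2)+\frac1i=i+1\le l.
\]
For $i=1$, the ratio is at most $1+A_1B_1\le2\le l$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:neutral} (A Neutral Mixture)}\label{app:neutral}

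Fix $p\in(0,1)$. Draw an infinite sequence of independent actions, each equal to $a$ with probability $p$. Let $Y_t$ count the $a$'s among the first $t$ draws. Call a size $k$ \emph{pivotal} if $Y_{k-1}=m(k)-1$.

Let $\mu>1$ be the mean of $\theta_0$. Choose random sizes $\kappa_1,\kappa_2,\dots$, independently of each other and of the draws, as follows. Let $\Pr(\kappa_1=k)=k\theta_0(k)/\mu$. For $s\ge2$, let $\kappa_s$ be uniform on the finite nonempty set $\{k\in\mathcal K:m(k)=s\}$. Then $m(\kappa_s)=s$, so the $\kappa_s$ strictly increase. Let $\tau$ be the smallest pivotal $\kappa_s$, with $\tau=\infty$ if there is none.

\paragraph{The weights}
Given that $k$ is pivotal, the first $k-1$ draws are a uniformly random arrangement of $m(k)-1$ copies of $a$ and $k-m(k)$ copies of $b$. So $\rho_k=\Pr(\tau=k\mid k\text{ is pivotal})$ does not depend on $p$. By \eqref{eq:der},
\begin{equation}\label{eq:tau}
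\Pr(\tau=k)=\frac{\rho_k}k\,w_k'(p).
\end{equation}
If $m(k)=1$, then $\rho_k/k=\theta_0(k)/\mu$. Set $c_0=1/\mu$, and set $c_k=\rho_k/k$ for $k\in\mathcal K$.

These weights are positive. Let $k\in\mathcal K$ and $s=m(k)$. With positive probability, $\kappa_1\ge2$, $\kappa_s=k$, and the first $k-1$ draws consist of $s-1$ copies of $a$ followed by $b$'s. On this event, each $s'<s$ satisfies $\kappa_{s'}\ge s'+1$. Hence $Y_{\kappa_{s'}-1}=\min\{s-1,\kappa_{s'}-1\}\ge s'$, and $\kappa_{s'}$ is not pivotal. Thus $\tau=k$.

Summing \eqref{eq:tau} and integrating by monotone convergence, we obtain
\begin{equation}\label{eq:int}
c_0w_{\theta_0}(x)+\sum_{k\in\mathcal K}c_kw_k(x)=\int_0^x\Pr\nolimits_p(\tau<\infty)\,dp\qquad(0\le x\le1).
\end{equation}
If the sum is restricted to $m(k)\le s$, the integrand becomes $\Pr_p(\tau\le\kappa_s)$.

\paragraph{The identity}
Put $D_s=Y_{\kappa_s-1}-(s-1)$. Then $\kappa_s$ is pivotal iff $D_s=0$. Since $D_1\ge0$ and $D_{s+1}\ge D_s-1$, the event $\tau>\kappa_s$ implies $D_s\ge1$. Also, $\kappa_s\le s/q$ by \eqref{eq:m}. Therefore
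\[
\Pr\nolimits_p(\tau>\kappa_s)\le\Pr\big(\mathrm{Bin}(\lfloor s/q\rfloor,p)\ge s\big).
\]
For fixed $p<q$, the right side tends to $0$ as $s\to\infty$, which proves \eqref{eq:neutral}. For fixed $s$, it is $O(p^s)$ as $p\to0$, which proves the last claim of the proposition.

\paragraph{The total mass}
Let $p>1/2$. By the gambler's ruin formula, with probability $2p-1$ we have $Y_t>t/2$ for all $t\ge1$. On this event no $k\ge2$ is pivotal, because $m(k)-1\le(k-1)/2$. Since $\Pr(\kappa_1\ge2)>0$, it follows that $\Pr_p(\tau<\infty)<1$. Setting $x=1$ in \eqref{eq:int} gives $c_0+\sum_kc_k<1$.\qed

\medskip
For Example~1, take $\theta_0=\delta_{u+1}$ and $\mathcal K=\{2(u+1),3(u+1),\dots\}$. Then $\tau-1$ is the first time at which the walk $(u+1)Y_t-t$ reaches $-u$. The hitting time theorem \citep{HK} applies to walks from $0$ with i.i.d.\ integer steps of at least $-1$. It states that, given that such a walk is at $-u$ at time $t$, this is its first visit with probability $u/t$. Hence $\rho_k=u/(k-1)$.

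\subsection{Proof of Theorem~\ref{thm:where} (Location)}\label{app:where}

\paragraph{Part 1}
We may assume that $\theta\ne\delta_1$. The inequality in Lemma~\ref{lem:bin}(1) holds with equality for $k=1$. Averaging over $k$ gives
\begin{equation}\label{eq:right}
(1-p)w_\theta'(p)>1-w_\theta(p)\qquad\text{for }p\in[q,1).
\end{equation}
So $w_\theta'(p)>1$ at any stationary $p\in[q,1)$, and such a state is unstable.

\paragraph{Part 2}
Let $n_0\ge2$ be the largest $k$ with $m(k)=1$. Apply Proposition~\ref{prop:neutral} with $\mathcal K=\{k:k>n_0\}$. Let $V$ be the linear span of $\varphi_{\theta_0}$ and the $\varphi_k$ with $k>n_0$. These generators have distinct degrees, so each $f\in V$ has unique coefficients. The coefficients sum to $f(1)$. Write $Z=\{z_1,\dots,z_J\}$, where $J=0$ is allowed.

\emph{Step 1: $V$ is dense in $C^1[0,q]$.} By \eqref{eq:m} and \eqref{eq:der}, each $w_k'$ with $k>n_0$ has degree exactly $k-1$ and is divisible by $P(p)=p(1-p)^{n_0-1}$. Since $P$ has degree $n_0$, these derivatives span all polynomial multiples of $P$.

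Let $f$ be any polynomial. Since $w_{\theta_0}'(0)>0$, we can choose $\gamma$ so that $(pf)'-\gamma w_{\theta_0}'$ vanishes at $0$. Its quotient by $P$ is smooth on $[0,q]$, so it is a $C^1$ limit of polynomials. Thus $(pf)'$ is a $C^1$ limit of linear combinations of $w_{\theta_0}'$ and the $w_k'$ with $k>n_0$. The operator $g\mapsto\int_0^1g(tp)\,dt$ is continuous on $C^1[0,q]$. It sends $(pf)'$ to $f$, and by \eqref{eq:avg} it sends these combinations into $V$. So the closure of $V$ contains all polynomials, which proves the claim.

\emph{Step 2: The perturbation.} By Step~1, evaluation on $Z$ maps $V$ onto a dense subspace of $\mathbb R^J$, and hence onto $\mathbb R^J$. Choose $\psi_1,\dots,\psi_J\in V$ such that $\psi_i(z_j)$ is $1$ if $i=j$ and $0$ otherwise.

Let $g(p)=\prod_j(p-z_j)$. If $\tilde h\in V$ is close to $g$ in $C^1[0,q]$, then so is $h=\tilde h-\sum_i\tilde h(z_i)\psi_i$, and $h$ vanishes on $Z$. With a close enough approximation, $h$ has the same sign as $g$ throughout $[0,q]$, and its zeros there are simple.

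Fix $\varepsilon>0$ so small that the weights $c_0,c_k$ remain positive, with sum less than $1$, when the coefficients of $\varepsilon h$ are added to them. This is possible because $h$ has finitely many nonzero coefficients.

\emph{Step 3: Truncation.} Fix $q'\in(0,q)$ above all points of $Z$. For large $L$, put
\[
\Phi_L=c_0\varphi_{\theta_0}+\sum_{n_0<k\le L}c_k\varphi_k,\qquad R_L=\sum_{k>L}c_k\varphi_k.
\]
By \eqref{eq:neutral}, $\Phi_L=1-R_L$ on $[0,q]$. Since the $c_k$ are summable, Lemma~\ref{lem:bin}(3) gives $R_L\to0$ in $C^1[0,q']$. Also $R_L\to0$ uniformly on $[q',q]$, where $0\le\varphi_k\le1/q'$. For $t\in\mathbb R^J$, define
\[
\varphi=\Phi_L+\varepsilon h+\sum_it_i\psi_i+\beta\varphi_{L+1},\qquad
\beta=1-\Phi_L(1)-\varepsilon h(1)-\sum_it_i\psi_i(1).
\]
The coefficients of $\varphi$ sum to $1$. The conditions $\varphi(z_j)=1$ form the linear system
\[
t_j-\varphi_{L+1}(z_j)\sum_it_i\psi_i(1)=R_L(z_j)-\big(1-\Phi_L(1)-\varepsilon h(1)\big)\varphi_{L+1}(z_j),\qquad 1\le j\le J.
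\]
As $L\to\infty$, its matrix tends to the identity and its right side tends to $0$. So for large $L$ it has a unique solution $t$, and this solution tends to $0$. By the choice of $\varepsilon$, the number $\beta$ has a positive limit, and all the coefficients of $\varphi$ up to size $L+1$ are positive for large $L$. Hence $\varphi=\varphi_\theta$ for an enlargement $\theta$ of $\theta_0$.

\emph{Step 4: The signs.} On $[0,q]$ we have
\[
\varphi_\theta-1=\varepsilon h+\sum_it_i\psi_i-R_L+\beta\varphi_{L+1}.
\]
This function vanishes on $Z$ and tends to $\varepsilon h$ in $C^1[0,q']$. For large $L$, it therefore has the sign of $g$ on $[0,q']$, and its zeros there are simple. In particular, $w_\theta'(z)-1=z\varphi_\theta'(z)\ne0$ for $z\in Z$.

On $[q',q]$, the function $\varepsilon h$ has a positive minimum, the next two terms tend uniformly to $0$, and the last term is nonnegative. So $w_\theta(p)>p$ on $[q',q]$ for large $L$. Finally, by \eqref{eq:right}, the ratio $(1-w_\theta(p))/(1-p)$ is decreasing on $[q,1)$. It is less than $1$ at $q$, so $w_\theta(p)>p$ on $[q,1)$ as well.\qed

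\subsection{Proof of Theorem~\ref{thm:count} and Corollary~\ref{cor:count} (Number)}\label{app:count}

Write $\bar m=m(n)$.

\paragraph{Part 1}
Let every agent draw $n$ actions, and let an agent with sample size $k$ use only the first $k$. Let $G_{j,k}$ be the probability that she plays $b$, given that exactly $j$ of the $n$ draws are $a$. Put $G_j=\sum_k\theta(k)G_{j,k}$. Then
\[
w_\theta(p)-p=\sum_{j=0}^nd_j\binom njp^j(1-p)^{n-j},\qquad d_j=\frac{n-j}n-G_j,
\]
and $d_0=d_n=0$. Apply Descartes' rule of signs in the variable $p/(1-p)$. The number of zeros in $(0,1)$, with multiplicity, is at most the number of sign changes in $d_1,\dots,d_{n-1}$.

Let $\bar m-1\le j\le n-2$, and use the notation of Lemma~\ref{lem:hyp}. Turning a uniformly chosen $b$ into an $a$ produces a uniform arrangement with $j+1$ copies of $a$. This changes the agent's action iff $H=i$ and the chosen $b$ is among the $k-i$ that she observes. By Lemma~\ref{lem:hyp},
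\[
G_{j,k}-G_{j+1,k}=\frac{k-i}{n-j}\Pr(H=i)\ge\frac{G_{j,k}}{n-j}.
\]
Averaging over $k$ gives $G_{j+1}/(n-j-1)\le G_j/(n-j)$. So $d_j/(n-j)$ is nondecreasing for $\bar m-1\le j\le n-1$.

If $\bar m=1$, then all $d_j\ge0$, because $d_0=0$. If $\bar m\ge2$, then $d_{\bar m-1},\dots,d_{n-1}$ has at most one sign change, and the $\bar m-2$ earlier terms add at most $\bar m-2$. In both cases there are at most $\bar m-1$ interior zeros.

At a stable interior state, $w_\theta(p)-p$ turns from positive to negative. It must turn positive again before the next stable interior state, and also before reaching $1$. So $N$ stable interior states require at least $2N$ interior zeros. This gives the second bound.

\paragraph{Part 2}
For each $s\ge2$, choose one size $k_s$ with $m(k_s)=s$, taking $k_{\bar m}=n$. Put $f_1=\varphi_{\theta_0}$ and $f_s=\varphi_{k_s}$. Then $f_s(p)=\gamma_sp^{s-1}+O(p^s)$, with $\gamma_s>0$.

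By Proposition~\ref{prop:neutral}, some combination of $f_1,\dots,f_{\bar m}$, with positive weights and total mass less than $1$, equals $1+O(p^{\bar m})$. Add the missing mass to $f_{\bar m}$. This gives an enlargement $\theta$ with
\[
\varphi_\theta(p)-1=Cp^{\bar m-1}+O(p^{\bar m}),\qquad C>0.
\]
Choose $x_1\in(0,1)$ with $\varphi_\theta(x_1)>1$.

We now proceed through $s=\bar m-1,\dots,1$. Suppose that $\varphi_\theta-1=Cp^s+O(p^{s+1})$ with $C\ne0$. Suppose also that $\varphi_\theta-1$ has strictly alternating signs at points $x_1>\dots>x_{\bar m-s}>0$, ending with the sign of $C$. Add $\eta(f_s-f_{\bar m})$ to $\varphi_\theta$, where $\eta$ has the opposite sign to $C$. If $|\eta|$ is small, the weights stay positive, their sum stays $1$, and the signs at the chosen points are unchanged. The new leading term is $\eta\gamma_sp^{s-1}$. So we can append a smaller positive point that continues the alternation.

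At the end there are $\bar m$ points with alternating signs, and hence at least $\bar m-1$ distinct interior zeros. By Part~1 there are no others, and all are simple. Since $w_\theta(p)>p$ near $1$, the stable ones are the second largest, the fourth largest, and so on. There are $\lfloor(\bar m-1)/2\rfloor$ of them.\qed

\paragraph{Corollary~\ref{cor:count}}
Part~1, and the necessity of $m(K)\ge3$ in Part~2, follow directly from the theorem. For sufficiency, let $m(K)\ge3$, so that $\varphi_K=O(p^2)$. We have $\varphi_{\theta_0}(0)=\mu>1$ and $\varphi_{\theta_0}'(0)=-\sum_k\theta_0(k)\binom k2<0$. For $1-\alpha=1/\mu$, the function $(1-\alpha)\varphi_{\theta_0}+\alpha\varphi_K$ thus equals $1$ at $0$ and is less than $1$ at some $x\in(0,1)$. After a slight decrease in $\alpha$, it exceeds $1$ at $0$ and is still less than $1$ at $x$. So there is a stable state in $(0,x)$.\qed

\subsection{Proof of Theorem~\ref{thm:which} (The Exact Condition)}\label{app:which}

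Let $e_k(p)=pw_k'(p)/w_k(p)$, so that $p\varphi_k'=(e_k-1)\varphi_k$. By Theorem~\ref{thm:where}(1), a stable interior state $p$ lies in $(0,q)$. It satisfies $\varphi_\theta(p)=1$ and $\varphi_\theta'(p)\le0$.

\paragraph{Part 1}
Theorem~\ref{thm:count} shows that the support contains some $K$ with $m(K)\ge3$. By Lemma~\ref{lem:bin}(2), $\varphi_k'>0$ on $(0,q)$ whenever $m(k)\ge3$, while $\varphi_1'=0$. So $\varphi_\theta'(p)\le0$ requires that the support also contain some $k\ge2$ with $m(k)\le2$.

\paragraph{Part 2}
Condition (b) says that $\varphi_{\theta_0}(p)>1$ and $\varphi_{\theta_0}'(p)<0$ for some $p\in(0,q)$.

Assume (b), and set $1-\alpha=1/\varphi_{\theta_0}(p)$. There are $0<x<p<y<q$ with $(1-\alpha)\varphi_{\theta_0}(x)>1>(1-\alpha)\varphi_{\theta_0}(y)$. By Lemma~\ref{lem:bin}(3), both inequalities survive the addition of $\alpha\varphi_K$ for all large $K$. So there is a stable state in $(x,y)$, which proves (a).

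Assume (a), and let $p_K\in(0,q)$ be a stable state for each large $K$. Then
\[
0<\alpha\big(e_K(p_K)-1\big)\varphi_K(p_K)\le-(1-\alpha)\,p_K\,\varphi_{\theta_0}'(p_K).
\]
Hence $\varphi_{\theta_0}'(p_K)<0$. The right side is bounded in $K$, and $e_K(p_K)\to\infty$ by Lemma~\ref{lem:bin}(2). So $\varphi_K(p_K)\to0$. Stationarity now gives $\varphi_{\theta_0}(p_K)\to1/(1-\alpha)>1$. Thus (b) holds at $p_K$ for large $K$.\qed

\subsection{Proof of Theorem~\ref{thm:two} (Two Populations)}\label{app:two}

Form $Z$ by adding to $S$ one point slightly above each of its elements. Apply Theorem~\ref{thm:where}(2) with this $Z$ to both populations in Part~1, and to population~1 in Part~2. In Part~2, $w^2$ is the identity. In both cases, $w^1(x)-x$ and $w^2(x)-x$ never have opposite signs, and both vanish on $Z$.

Let $(p_1,p_2)$ be an interior stationary state. If $p_2>p_1$, then $w^2(p_1)=p_2>p_1$, and so $w^1(p_1)\ge p_1$. Since $w^1$ is strictly increasing, $p_1=w^1(p_2)>w^1(p_1)\ge p_1$, a contradiction. The case $p_2<p_1$ is symmetric. So the interior stationary states are exactly the points $(z,z)$ with $z\in Z$.

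The eigenvalues of the linearization at $(z,z)$ are $-1\pm\sqrt{(w^1)'(z)\,(w^2)'(z)}$. For $z\in S$, we have $(w^1)'(z)<1$ and $(w^2)'(z)\le1$, so both eigenvalues are negative. For $z\in Z\setminus S$, these inequalities are reversed, so one eigenvalue is positive.\qed

\subsection{Proof of Theorem~\ref{thm:many} (Many Actions)}\label{app:many}

An action that is absent from a sample is never chosen. So $p_i$ divides the polynomial $W_i$, and every face of the simplex is invariant.

\paragraph{Part 1}
Let $p$ be stationary with support $I$, where $|I|\ge2$. It suffices to prove instability within the face spanned by $I$.

Order the pairs $(i,x)$, with $i\in I$ and $x\in\{1,2,\dots\}$, by the score $u^ix$, breaking ties by priority. An agent chooses the observed action $i$ whose pair $(i,X_i)$ is highest. The $k-1$ lowest pairs in this order are of the form $(i,1),\dots,(i,n_i)$ for $i\in I$, where $n_i\ge0$ and $\sum_in_i=k-1$.

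Suppose that $i$ is chosen. Then all $k$ pairs $(j,x)$ with $1\le x\le X_j$ are weakly below $(i,X_i)$. So $(i,X_i)$ is not among the $k-1$ lowest pairs, and $X_i\ge n_i+1$. Since $|I|\ge2$ and $k\ge2$, some $i$ has $n_i+1<k$. This action is chosen with $X_i=k$ with positive probability. Therefore
\begin{equation}\label{eq:trace}
\sum_{i\in I}\mathbb E[X_i\mid i\text{ is chosen}]>\sum_{i\in I}(n_i+1)=k-1+|I|.
\end{equation}

Use the multinomial formula to regard each $W_i$ as a homogeneous polynomial of degree $k$ on $\mathbb R^I$. Let $DW$ be the Jacobian matrix at $p$. Differentiating term by term gives $p_i\,\partial W_i/\partial p_i=\mathbb E[X_i\mathbf 1\{i\text{ is chosen}\}]$. Since $W_i(p)=p_i$, the left side of \eqref{eq:trace} is the trace of $DW$.

Because $\sum_iW_i=(\sum_ip_i)^k$, every column of $DW$ sums to $k$. So $DW$ preserves the tangent space $T=\{v:\sum_iv_i=0\}$ and acts on $\mathbb R^I/T$ as multiplication by $k$. By \eqref{eq:trace}, its trace on $T$ exceeds $|I|-1=\dim T$. Hence it has an eigenvalue on $T$ with real part greater than $1$, and $p$ is unstable.

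\paragraph{Part 2}
The game restricted to $\{a,b\}$ satisfies \eqref{eq:norm} with $u=u^a/u^b$. By Theorem~\ref{thm:where}, choose $\theta$ so that its stable interior states form the set $S$, with $w_\theta'(s)<1$ for each $s\in S$. The edge is invariant, so no other state with support $\{a,b\}$ is stable in the full game.

Fix $s\in S$. Use as coordinates $p_a$ and the shares $p_c$ for $c\notin\{a,b\}$. Since $p_c$ divides $W_c$, the linearization at the state with $p_a=s$ and $p_b=1-s$ is triangular. Its eigenvalues are $w_\theta'(s)-1$ and the numbers $\lambda_c-1$, where
\[
\lambda_c=\sum_k\theta(k)\,k\,\Pr\big(c\text{ is chosen from one }c\text{ and }k-1\text{ draws from the state}\big).
\]
A single $c$ loses to any observation of $a$. Moreover, if a single $c$ beats $k-1$ copies of $b$, then so does a single $a$, which means that $m(k)=1$. By \eqref{eq:der},
\[
\lambda_c\le\sum_{k:\,m(k)=1}\theta(k)\,k(1-s)^{k-1}\le w_\theta'(s)<1.
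\]
All the eigenvalues are negative, so the state is stable.\qed

\begin{thebibliography}{99}

\bibitem[Arigapudi et~al.(2025a)]{AHS}
Arigapudi, S., Y.~Heller, and A.~Schreiber (2025a). Heterogeneous noise and stable miscoordination. \emph{American Economic Journal: Microeconomics}. arXiv:2305.10301.

\bibitem[Arigapudi et~al.(2025b)]{AHS2}
Arigapudi, S., Y.~Heller, and A.~Schreiber (2025b). Uniqueness of inflection points in binomial exceedance function compositions. arXiv:2507.22211.

\bibitem[Girshick et~al.(1946)]{GMS}
Girshick, M.~A., F.~Mosteller, and L.~J. Savage (1946). Unbiased estimates for certain binomial sampling problems with applications. \emph{Annals of Mathematical Statistics} 17, 13--23.

\bibitem[Green(1983)]{Gre}
Green, D.~N. (1983). Fixed point properties of the binomial function. \emph{Journal of the Franklin Institute} 316, 51--62.

\bibitem[van der Hofstad and Keane(2008)]{HK}
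van der Hofstad, R., and M.~Keane (2008). An elementary proof of the hitting time theorem. \emph{American Mathematical Monthly} 115, 753--756.

\bibitem[Janson(2009)]{Jan}
Janson, S. (2009). On percolation in random graphs with given vertex degrees. \emph{Electronic Journal of Probability} 14.

\bibitem[L\'opez-Pintado(2006)]{LP}
L\'opez-Pintado, D. (2006). Contagion and coordination in random networks. \emph{International Journal of Game Theory} 34, 371--381.

\bibitem[Osawa(2026)]{Osa}
Osawa, M. (2026). Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539.

\bibitem[Osborne and Rubinstein(2003)]{OR}
Osborne, M.~J., and A.~Rubinstein (2003). Sampling equilibrium, with an application to strategic voting. \emph{Games and Economic Behavior} 45, 434--441.

\bibitem[Oyama et~al.(2015)]{OST}
Oyama, D., W.~H. Sandholm, and O.~Tercieux (2015). Sampling best response dynamics and deterministic equilibrium selection. \emph{Theoretical Economics} 10, 243--281.

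\bibitem[Pe\~na et~al.(2014)]{PLN}
Pe\~na, J., L.~Lehmann, and G.~N\"oldeke (2014). Gains from switching and evolutionary stability in multi-player matrix games. \emph{Journal of Theoretical Biology} 346, 23--33.

\bibitem[Rossi et~al.(2019)]{RCF}
Rossi, W.~S., G.~Como, and F.~Fagnani (2019). Threshold models of cascades in large-scale networks. \emph{IEEE Transactions on Network Science and Engineering}. arXiv:1604.05490.

\bibitem[Sandholm(2001)]{San}
Sandholm, W.~H. (2001). Almost global convergence to $p$-dominant equilibrium. \emph{International Journal of Game Theory} 30, 107--116.

\end{thebibliography}
\end{document}
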